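# A note on the price of high confidence in identifying Gaussian autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for identifying an autoregression of order $L$ require a burn-in of order $k\log(1/\delta)$, where $k$ is a block length and $\delta$ is the failure probability. We show that this product is necessary and determine what happens without it. We treat marginally stable scalar Gaussian autoregressions, and measure the excess error of a fitted linear predictor on an independent trajectory of length $k$. For $\varepsilon\to0$ and $1\ll k\varepsilon\ll L$, the minimax probability of an error above $\varepsilon$ decays in the sample size $T$ at the exponential rate $(1+o(1))\log^2(k\varepsilon)/(16k)$. Least squares attains half of this rate. For $k=T$ and $L\ge2$, the optimal error at confidence $1-\delta$ has order $L\log(1/\delta)\log\log(1/\delta)/T$, provided that this quantity is small and $\log(1/\delta)\gtrsim L^2\log T$. Order and confidence thus multiply, whereas for independent data they add.

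## 1 Introduction

We study one trajectory $Z_{0:T-1}$ of the scalar autoregression
$$Z_t=\sum_{l=1}^LA_lZ_{t-l}+W_t,\qquad Z_t=0\ \text{ for }t<0,\tag{1.1}$$
where the $W_t$ are independent standard Gaussians. Put $X_t=(Z_t,\dots,Z_{t-L+1})^{\mathsf T}$ and $\Gamma_k=\frac1k\sum_{t<k}\mathbf EX_tX_t^{\mathsf T}$.

Ziemann [Zie22, Corollary 4.1] cuts the trajectory into blocks of length $k\ge L$ and bounds the empirical covariance from below in terms of $\Gamma_k$. The failure probability is $e^{-T/8k}$ times a prefactor. The resulting guarantee for least squares [Zie22, Theorem 4.1] therefore needs
$$T\ge 8k\log(1/\delta).\tag{1.2}$$
Similar products appear in [SMT+18, DMR21, ZTL+23]. With independent Gaussian covariates, $T\gtrsim L+\log(1/\delta)$ already gives an excess risk of order $(L+\log(1/\delta))/T$.

In this note we prove that a condition like (1.2) is needed by every estimator of a linear predictor (Theorem 3.1). We also give upper bounds that match at high confidence, with the sharp constant when $1\ll k\varepsilon\ll L$ (Theorem 3.3 and Corollary 3.1).

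Later work has treated long lags [YEF24] and sharpened the leading term after a burn-in [ZT26]. In the lower bounds of [SMT+18, JP22] the dimension and $\log(1/\delta)$ add, and those of [TFS22] concern expected risk. Exact large deviations of least squares for a stable first-order model are in [BGR97]. We know of no earlier minimax bound on the excess risk in (1.1) in which $L$ multiplies $\log(1/\delta)$. The closest analogue is Mourtada's work on discrete distributions [Mou25]. There, mass at an unknown, unobserved symbol inflates the confidence term by a logarithmic factor.

**Motivation.** Suppose that the system has a narrow resonance. With small probability, the noise fails to excite it during the whole experiment. The data then do not reveal its frequency, although a fresh trajectory will excite it. A predictor can insure itself by damping a few frequencies, but it cannot afford to damp them all.

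The extremal resonance turns out to be $\exp(2\alpha z/(1-z))$, the classical example for coefficient growth in the Nevanlinna class (see [Yan74]). We place it in a model of order $L$ using Laguerre functions [Wah91]. We also use Bahadur's change of measure [Bah60], and the usual combination of a Chernoff bound and a net for maximum likelihood (as in [WS95]).

**Notation.** The letter $C$ denotes a large universal constant, and $C_\sigma$ one that depends only on $\sigma$. Their values may change between statements. We write $\int$ for the mean over the unit circle, and $|\Theta|$ for the normalized measure of a set of angles.

For a power series $f=\sum_jf_jz^j$, the Hardy norms on the unit disc are $\|f\|_2$ and $\|f\|_\infty$. We set $\|f\|_{[n]}^2=\sum_{j=1}^n|f_j|^2$, omitting the constant term. If $f(0)=1$, then $\|f-1\|_2^2=\|f\|_2^2-1$. The $T\times T$ lower triangular Toeplitz matrix of $f$ is $\mathbf T(f)$.

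## 2 Preliminaries

We identify (1.1) with the real polynomial $a(z)=1-\sum_{l\le L}A_lz^l$, so that $Z_{0:T-1}=\mathbf T(1/a)W_{0:T-1}$. Its law is $\mathbf P_a$. Let $\mathcal A_L$ be the set of these polynomials. Let $\mathcal S_L\subset\mathcal A_L$ consist of the marginally stable ones, which have no zero in the open unit disc. Strict stability means no zero in the closed disc.

An *estimator* is a measurable, possibly randomized, map from the data to a real power series $\hat a=1-\sum_{l\ge1}\hat A_lz^l$. It may use more than $L$ lags, and it may know the target accuracy and confidence. Its excess risk on an independent trajectory $Z'$ is
$$\mathcal R_k(\hat a,a)\triangleq\frac1k\sum_{t=1}^k\mathbf E_{Z'}\Big(Z'_t-\sum_l\hat A_lZ'_{t-l}\Big)^2-1=\sum_{j=1}^k\Big(1-\frac{j-1}k\Big)(\hat a/a)_j^2 .$$
For $\hat a\in\mathcal A_L$ this is the weighted parameter error $(\hat A-A)^{\mathsf T}\Gamma_k(\hat A-A)$. For $n\le k$,
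$$\Big(1-\frac{n-1}k\Big)\|\hat a/a\|_{[n]}^2\le\mathcal R_k(\hat a,a)\le\|\hat a/a\|_{[k]}^2.\tag{2.1}$$
If $R(0)=1$, then writing $RU=U+(R-1)U$ gives
$$\|RU\|_{[n]}\le\|U\|_{[n]}+\|U\|_\infty\|R\|_{[n]}.\tag{2.2}$$

Our lower bounds rest on two lemmas. The first says that one filter cannot cheaply cancel a resonance at many frequencies.

**Lemma 2.1.** *Let $f,g$ be power series with $g(0)=1$, $f(0)=0$ and $0<f_1\le\dots\le f_n$. For every $\Lambda\ge2$,*
$$\Big|\Big\{\theta:\ \|g(z)f(ze^{-i\theta})\|_{[n]}^2\le e^{-\Lambda}\|f\|_{[n]}^2\Big\}\Big|\le\frac{2\|g\|_{[n]}^2}{\Lambda}.$$

**Lemma 2.2.** *Let $a,b\in\mathcal A_L$ satisfy $\|a/b-1\|_\infty\le K$ and $\|a/b-1\|_2^2\le2\varrho$. If $\mathbf P_b(\mathcal E)\ge1/2$, then for every $\sigma>0$,*
$$\mathbf P_a(\mathcal E)\ge\tfrac14\exp\big(-(1+\sigma)T\varrho-(K+2)^2/\sigma\big).$$

The resonances will lie in a band of width about $w\in(0,1]$. Define
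$$\beta=\frac{1-w}{1+w},\qquad\phi(z)=\frac{z-\beta}{1-\beta z},\qquad\Theta_w=\{2\arctan(wt):\ 1/\sqrt3\le t\le\sqrt3\}.$$
The map $\phi$ sends the angle $2\arctan(wt)$ to $2\arctan t$, so it sends $\Theta_w$ onto $[\pi/3,2\pi/3]$. We have $|\phi'|\le1/w$ on the closed disc, and $|\phi'(e^{i\theta})|\ge1/(4w)$ for $\theta\in\Theta_w$. In particular $|\Theta_w|\ge w/6$. Also $\Theta_w\subset[0,4w]$.

## 3 Results

Our main result holds for every estimator and every sample size.

**Theorem 3.1.** *Fix $\sigma\in(0,1)$ and $0<\varepsilon\le1/C_\sigma$. For any $T,k,L$ and any estimator, let $p=\sup_{a\in\mathcal S_L}\mathbf P_a(\mathcal R_k(\hat a,a)>\varepsilon)$.*

*(a) If $C_\sigma\le y\le\min\{k\varepsilon,\ L/C_\sigma\}$, then*
$$p\ge\frac1{C_\sigma}\exp\Big(-(1+\sigma)\,T\varepsilon\,\frac{\log^2y}{16y}\Big).$$

*(b) If $L\ge2$ and $k\varepsilon\ge\max\{C_\sigma,L^{1+\sigma}\}$, then*
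$$p\ge\frac1{C_\sigma}\exp\Big(-\frac{C_\sigma T\varepsilon}{L\log(k\varepsilon)}\Big).$$

Independent data give a tail $e^{-cT\varepsilon}$. With $\varepsilon\asymp\log(1/\delta)/T$, condition (1.2) reads $k\varepsilon\lesssim1$. Part (a) shows that, for large $L$, a tail $e^{-cT\varepsilon}$ is impossible once $k\varepsilon$ exceeds a large constant.

Call a sequence of estimators *consistent* if its coefficients converge in probability to the true ones at every strictly stable $a\in\mathcal S_L$. The least squares estimator
$$\hat a_{\rm LS}\in\arg\min_{p\in\mathcal A_L}\|\mathbf T(p)Z_{0:T-1}\|$$
is consistent [MW43]. Consistency costs a further factor of two.

**Theorem 3.2.** *Fix $\sigma\in(0,1)$. Let $0<\varepsilon\le1/C_\sigma$, $C_\sigma\le y\le k\varepsilon$ and $\log y\le L/C_\sigma$. There is a strictly stable $b\in\mathcal S_L$ at which every consistent sequence of estimators satisfies*
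$$\liminf_{T\to\infty}\frac1T\log\mathbf P_b(\mathcal R_k(\hat a,b)>\varepsilon)\ge-(1+\sigma)\,\varepsilon\,\frac{\log^2y}{32y}.$$
*If also $y\le L\varepsilon/C_\sigma$, one may take white noise, $b=1$.*

For the upper bounds, fix a target exponent $r$. We modify least squares in two ways. The first damps the frequencies $0$ and $\pi$:
$$\hat a_1(z)=\hat a_{\rm LS}(z)\exp\Big(-\frac{4rz^2}{1-z^2}\Big).$$
The second damps the frequencies near which the fitted zeros cluster. Let $\check a\in\mathcal S_L$ be obtained from $\hat a_{\rm LS}$ by replacing each zero $z_0$ in the open disc with $1/\bar z_0$. Put $\tau=10^5r$, $t_0=\min\{\tau,1/k\}$ and $\zeta=e^{t_0-\tau}z$, and define
$$\hat a_2(z)=\check a(z)\exp\Big(6\tau\log(\tau/t_0)\,\frac{\zeta\,\check a'(\zeta)}{\check a(\zeta)}\Big).$$

**Theorem 3.3.** *Let $T\ge\max\{2,k\}$, $0<r\le1/2$ and $a\in\mathcal S_L$. With probability at least $1-T^{CL^2}e^{-rT}$,*
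$$\mathcal R_k(\hat a_{\rm LS},a)\le Cr(1+kr)^{3/2}e^{\sqrt{32kr}},\tag{3.1}$$
$$\mathcal R_k(\hat a_1,a)\le Cr(1+kr)^{3/2}e^{\sqrt{16kr}},\tag{3.2}$$
*and, provided that $Lr\log(2+kr)\le1/C$,*
$$\mathcal R_k(\hat a_2,a)\le CLr\log(2+kr).\tag{3.3}$$

For fixed $k,L,\varepsilon$, let $E_\star$ be any limit point as $T\to\infty$ of
$$-\frac1T\log\inf_{\hat a}\sup_{a\in\mathcal S_L}\mathbf P_a(\mathcal R_k(\hat a,a)>\varepsilon).$$
Define $E_{\rm LS}$ likewise, with least squares in place of the infimum.

**Corollary 3.1.** *Write $x=k\varepsilon$.*

*(a) If $\varepsilon\to0$, $x\to\infty$ and $x/L\to0$, then $E_\star=(1+o(1))\dfrac{\log^2x}{16k}$.*

*(b) If $\varepsilon\to0$, $x\to\infty$ and $(\log x)/L\to0$, then $E_{\rm LS}=(1+o(1))\dfrac{\log^2x}{32k}$.*

*(c) Under the hypotheses of Theorem 3.1(b), $E_\star$ is within a factor $C_\sigma$ of $\dfrac{\varepsilon}{L\log x}$.*

Least squares thus loses a factor of two in regime (a). Where (b) and (c) both apply, it loses a factor of order $x/(L\log^3x)$.

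In the transition window $L\lesssim x\le L^{1+o(1)}$, Theorem 3.1(a) and (3.3) identify $E_\star$ with $\varepsilon/L$ only up to powers of $\log L$. Note also that $\hat a_1$ and $\hat a_2$ depend on $r$ and use more than $L$ lags.

## 4 Example: Forecasting a Trajectory of the Same Length

Take $k=T$ and write $\ell=\log(1/\delta)$. Let $Q$ be the infimum of all $\varepsilon$ for which some estimator has $\mathbf P_a(\mathcal R_T(\hat a,a)>\varepsilon)\le\delta$ for every $a\in\mathcal S_L$.

**Corollary 4.1.** *Let $L\ge2$, $\ell\ge C$ and $T\ge CL\ell\log\ell$, and fix $\sigma\in(0,1)$.*

*(a) If $L\ge C$ and $\ell\ge C\log^2L$, then $Q\ge\dfrac{L\ell}{CT\log^2L}$.*

*(b) If $\ell\ge\max\{C_\sigma,L^\sigma\}$, then $Q\ge\dfrac{L\ell\log\ell}{C_\sigma T}$.*

*(c) If $\ell\ge L^2\log T$, then $Q\le\dfrac{CL\ell\log\ell}{T}$, which matches (b).*

By (a), the additive rate $(L+\ell)/T$ fails for large $L$ as soon as $\ell\gg\log^2L$. The lower bounds pass to vector autoregressions by appending independent white coordinates.

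The burn-in is also needed for the unweighted error bounded in [Zie22, Theorem 4.1]. At white noise with $k=2L$, that theorem concludes that
$$\|\hat A-A\|^2\le K(L\log T+\ell)/T$$
with probability $1-2\delta$, where $K$ is universal. Set $\ell=BT/L$, so that (1.2) means $B\le1/16$. For large $T$ the displayed bound is below $\varepsilon=2KB/L$.

Now take $B$ large and then $L$ large. Apply Theorem 3.2 with $\sigma=1/2$ and $y=2KB/C_{1/2}$, noting that $\|\hat A-A\|^2\ge\mathcal R_k$ at white noise. The failure probability is eventually at least $\exp(-CT\log^2(KB)/L)$, which exceeds $2\delta$. Hence (1.2) can be relaxed by at most a constant factor, for least squares or any other consistent estimator.

## 5 Proofs

The auxiliary lemmas are proved in Sections 5.1 and 5.2.

**Proof of Theorem 3.1.** In each part we construct a center $b$ and a continuous family $a_\theta\in\mathcal S_L$, $\theta\in\Theta_w$. For a fixed series $\hat a$, call $\theta\in\Theta_w$ *good* if $\mathcal R_k(\hat a,a_\theta)\le\varepsilon$, and put $g=\hat a/b$. We will show that the good angles have measure at most $w/12\le|\Theta_w|/2$. By Fubini, some $\theta$ then has
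$$\mathbf P_b(\mathcal R_k(\hat a,a_\theta)>\varepsilon)\ge1/2,$$
and Lemma 2.2 transfers this event to $\mathbf P_{a_\theta}$.

*Part (a).* It suffices to take $\sigma\le1/4$ and obtain the factor $1+C\sigma$. For a parameter $m\ge100\sigma^{-1}\log y$, set
$$n=\Big\lfloor\frac{(1-\sigma)y}\varepsilon\Big\rfloor,\quad\alpha=\frac{(1+\sigma)^2\log^2y}{32n},\quad\eta=\frac{100\alpha}m,\quad F(z)=\exp\Big(-\frac{2\alpha z}{e^\eta-z}\Big).\tag{5.1}$$
Then $\|F\|_\infty\le e^\alpha$, $n\le(1-\sigma)k$, and
$$\frac{\varepsilon\log^2y}{32y}\le\alpha\le(1+C\sigma)\frac{\varepsilon\log^2y}{32y}\le\varepsilon.\tag{5.2}$$
By Lemma 5.1, the series $f=1/F-1$ satisfies the hypothesis of Lemma 2.1, and $\|f\|_{[n]}^2\ge\varepsilon y^{\sigma/2}$.

Take $w=K\varepsilon/\sigma\le1$, with a universal $K\ge1$ to be chosen, and $m=\sqrt{\alpha L/w}$. The hypothesis $L/y\ge C_\sigma$ gives $m\ge100\sigma^{-1}\log y$. Also $m\le\sqrt L\le L/100$. With $b=(1-\beta z)^L$, Lemma 5.2 gives $a_\theta\in\mathcal S_L$ such that
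$$a_\theta/b=F(ze^{-i\theta})F(ze^{i\theta})(1+h),\qquad\|h\|_\infty\le2e^{-m/6},\qquad\|h\|_2\le\sqrt\alpha\,e^{-m/6}.$$

Let $\theta$ be good and put $R=\hat a/a_\theta$. Then $\|R\|_{[n]}^2\le\varepsilon/\sigma$ by (2.1). Both $g$ and $g/F(ze^{-i\theta})$ have the form $RU$ with $\|U\|_\infty\le2$ and $\|U-1\|_2^2\le C\alpha$. Applying (2.2) to both and subtracting gives
$$\|g\|_{[n]}^2\le C\varepsilon/\sigma,\qquad\|g(z)f(ze^{-i\theta})\|_{[n]}^2\le C\varepsilon/\sigma\le e^{-2}\|f\|_{[n]}^2.$$
By Lemma 2.1 the good angles have measure at most $C\varepsilon/\sigma$. This is at most $w/12$ for a suitable $K$.

Finally,
$$\|a_\theta/b-1\|_2\le\sqrt{e^{4\alpha}-1}+e^{2\alpha}\|h\|_2\le2(1+\sigma)\sqrt\alpha.$$
Lemma 2.2 with $\varrho=2(1+\sigma)^2\alpha$, together with (5.2), proves (a).

*Part (b).* Write $x=k\varepsilon$. Let $q=\lceil2/\sigma\rceil$ if $L\ge2\lceil2/\sigma\rceil$, and let $q=1$ otherwise. Put $L'=\lfloor L/q\rfloor\ge2$. Take $w=K\varepsilon/\log x$, with $K\ge1$ depending only on $\sigma$. For large $x$ we have $w\le\varepsilon$.

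Let $\xi=e^{i\theta}$, and take $\psi$ from Lemma 5.3 with order $L'$. Define
$$b=(1-\beta z)^{qL'},\qquad a_\theta=b\,(1-\psi)^q\in\mathcal S_L.$$
Then $\|a_\theta/b\|_\infty\le6^q$ and $\|a_\theta/b-1\|_2^2\le C_\sigma w/L$.

Put $\nu=L/w$ and $U=(1-\psi)/(1-z\bar\xi)$. Since $\psi(\xi)=1$, Lemma 5.3 gives $|U(z)|\le\min\{5\nu,\ 6/|z-\xi|\}$. Hence $\|U\|_2^2\le C\nu$.

Let $n=\lceil k/2\rceil$ and $f=z/(1-z)^q$. The coefficients $f_1,f_2,\dots$ are positive and nondecreasing, and $\|f\|_{[n]}^2\ge k^{2q-1}/C_\sigma$. For a good $\theta$, the series $R=\hat a/a_\theta$ has $\|R\|_{[n]}^2\le2\varepsilon$, and
$$g=R(1-\psi)^q,\qquad g(z)f(z\bar\xi)=R\cdot z\bar\xi\,U^q.$$
By (2.2), with constants independent of $K$, we get $\|g\|_{[n]}^2\le C_\sigma\varepsilon$ and
$$\frac{\|g(z)f(z\bar\xi)\|_{[n]}^2}{\|f\|_{[n]}^2}\le C_\sigma\Big(\frac\nu k\Big)^{2q-1}(1+\nu\varepsilon)\le C_\sigma\,x\Big(\frac{L\log x}x\Big)^{2q}\le x^{-1/2}.$$
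The last step holds for large $x$. When $q=\lceil2/\sigma\rceil$ it uses $L/x\le x^{-\sigma/2}$, and otherwise it uses that $L$ is bounded in terms of $\sigma$.

Lemma 2.1 bounds the measure of the good angles by $C_\sigma\varepsilon/\log x$. This is at most $w/12$ for a suitable $K$. Lemma 2.2 with $\varrho=C_\sigma w/L$ finishes the proof. ∎

**Proof of Theorem 3.2.** Again take $\sigma\le1/4$ and use (5.1), now with
$$m=\max\{100\sigma^{-1}\log y,\ \sqrt{\alpha L}\}\le L/100,\qquad w=\alpha L/m^2\le1.$$
Let $b=(1-\beta z)^L$. If $y\le L\varepsilon/C_\sigma$, then (5.2) gives $m=\sqrt{\alpha L}$, so $w=1$ and $b=1$.

Put $f=1/F-1$. Lemma 5.2 gives a strictly stable $a$ with $a/b=(1+f)(1+h)$. By Lemma 5.1,
$$\|a/b\|_{[n]}\ge(1-\|h\|_\infty)\|f\|_{[n]}-\|h\|_2\ge\sqrt\varepsilon\,\big(\tfrac12y^{\sigma/4}-1\big).$$
Thus $\mathcal R_k(a,b)>\varepsilon$ by (2.1). Consistency at $a$ implies $\mathbf P_a(\mathcal R_k(\hat a,b)>\varepsilon)\to1$.

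On the other hand, $b/a=F/(1+h)$ is bounded by $2$ and satisfies $\|b/a-1\|_2\le(1+\sigma)\sqrt{2\alpha}$. Apply Lemma 2.2 with $a$ and $b$ interchanged and $\varrho=(1+\sigma)^2\alpha$. Then use (5.2) and rescale $\sigma$. ∎

**Proof of Theorem 3.3.** For $0<s\le1/2$, define
$$D_s(R)=\int\log(1-s+s|R|^2).$$
By Lemma 5.5, with the stated probability we have $D_s(\hat a_{\rm LS}/a)\le2r$ for both $s=1/2$ and $s=1/(2+\sqrt{kr})$. We work on this event.

For $a\in\mathcal S_L$, the function $\log|a|$ has mean zero on the circle and equals its Poisson integral in the disc. We write $P[\cdot]$ for the Poisson integral and $P_z$ for its kernel. On $|z|=e^{-t}$ we have $P_z\le1+2/t$.

*Proof of (3.1).* Take $s=1/(2+\sqrt{kr})$, $r'=r/(1-s)$, $R=\hat a_{\rm LS}/a$ and $u=\log|R|$. Then $\int u\ge0$, and pointwise
$$\log(1-s+se^{2u})-2su\ge\max\{0,\ 2(1-s)u+\log s\}\ge2(1-s)(u+\log s)_+.$$
So $\mu=(u+\log s)_+$ has $\int\mu\le r'$. By subharmonicity, $|R|\le s^{-1}e^{P[\mu]}$ in the disc. Lemma 5.4 with $\omega=1$ therefore bounds the risk by
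$$Crs^{-3}\exp(2kt+4r'/t).$$
Take $t=\sqrt{2r'/k}$, and use $\sqrt{kr'}\le(1+s)\sqrt{kr}\le\sqrt{kr}+1$.

*Proof of (3.2).* Since $R$ has real coefficients, $\mu$ is invariant under conjugation. For $\xi$ on the circle, one of $\xi,\bar\xi$ lies in the closed half-plane opposite to $z$. That point is at least as far from $z$ as the nearer of $\pm1$. As $P_z(1)+P_z(-1)=2\operatorname{Re}\frac{1+z^2}{1-z^2}$, we obtain
$$P[\mu](z)\le\frac{r'}2\Big(1+\frac2t\Big)+r'\operatorname{Re}\frac{1+z^2}{1-z^2},\qquad|z|=e^{-t}.$$
The factor $\omega=\exp(-4rz^2/(1-z^2))$ has $\log|\omega|=2r-2r\operatorname{Re}\frac{1+z^2}{1-z^2}\le2r$. Since $r'\le2r$, it absorbs the last term. Lemma 5.4 now bounds the risk by $Crs^{-3}\exp(2kt+2r'/t)$. Take $t=\sqrt{r'/k}$.

*Proof of (3.3).* The hypothesis ensures $\tau\le1/2$. Reflecting a zero $z_0$ multiplies the modulus on the circle by $|z_0|<1$. So $R=\check a/a$ has $D_{1/2}(R)\le2r$. Now $u=\log|R|$ equals its Poisson integral and has mean zero, whence $\int\log\cosh u=D_{1/2}(R)\le2r$.

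Fix $\theta$, and regard functions of $z=e^{-t+i\theta}$ as functions of $t$. For $t\ge\tau$, Jensen's inequality gives $\log\cosh u(t)\le2r(1+2/\tau)\le5\cdot10^{-5}$. Thus $|u(t)|\le1/50$.

For $p=\prod_{j=1}^L(1-\lambda_jz)\in\mathcal S_L$, define the positive harmonic function
$$\nu_p(z)=\sum_{j=1}^L\frac{1-|\lambda_jz|^2}{|1-\lambda_jz|^2}=L-2\operatorname{Re}\frac{zp'(z)}{p(z)},$$
and put $N_p=\tau\nu_p(\tau)$. We have $u'(t)=\frac12(\nu_{\check a}(t)-\nu_a(t))$. Harnack's inequality in the half-plane $t>0$ puts $\nu_p(t)/\nu_p(\tau)$ between $t/\tau$ and $\tau/t$. Integrating $u'$ over $[\tau,2\tau]$ gives $N_a\log2\le\frac32N_{\check a}+\frac4{50}$, and so
$$N_a\le3N_{\check a}+\tfrac18.$$
Moreover, $u(t_0)\le\frac1{50}+\frac12\int_{t_0}^\tau\nu_a(t)\,dt$. There are two cases.

- If $N_a>1/4$, then $N_a\le6N_{\check a}$. By Harnack the integral is at most $6N_{\check a}\log(\tau/t_0)$.
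- If $N_a\le1/4$, then each term of $\nu_a(\tau)$ is at most $1/(4\tau)$ and has numerator at least $\tau$. Hence $|1-\lambda_jz|\ge2\tau$ at $t=\tau$. For $t<\tau$ these distances shrink by at most a half, and the numerators do not increase. The integral is then at most $4N_a\le1$.

In both cases $u(t_0)\le1+\Lambda\nu_{\check a}(\tau)$, where $\Lambda=3\tau\log(\tau/t_0)$.

The factor $\omega=\hat a_2/\check a$ satisfies $\log|\omega(z)|=\Lambda(L-\nu_{\check a}(\zeta))$. Therefore $|\omega|\le e^{\Lambda L}$ in the disc, and $|\omega R|\le e^{1+\Lambda L}$ on $|z|=e^{-t_0}$. Here $\Lambda L\le CLr\log(2+kr)\le1$ and $kt_0\le1$. Lemma 5.4 gives (3.3). ∎

**Proof of Corollary 3.1.** The upper bounds on the exponents are Theorems 3.1 and 3.2, with $y=x$ and $\sigma\downarrow0$ in parts (a) and (b). For the lower bounds, use

- (3.2) with $r=(1-\sigma)\log^2x/(16k)$;
- (3.1) with $r=(1-\sigma)\log^2x/(32k)$;
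- (3.3) with $r=\varepsilon/(C'L\log x)$ and $C'$ large.

In each case the risk bound is at most $\varepsilon$ for large $x$. The prefactor $T^{CL^2}$ does not affect the exponent. ∎

**Proof of Corollary 4.1.** For (a), use Theorem 3.1(a) with $\sigma=1/2$, $y=L/C_{1/2}$ and $\varepsilon=L\ell/(C'T\log^2L)$. For (b), use Theorem 3.1(b) with $\varepsilon=L\ell\log\ell/(C'T)$. Here $T\varepsilon\ge L\ell\ge L^{1+\sigma}$ once $\log\ell\ge C'$. In both cases a large $C'$, depending on $\sigma$, makes the failure probability at least $C_\sigma^{-1}e^{-\ell/2}>\delta$. For (c), use (3.3) with $r=C'\ell/T$, where $C'$ is large enough that $T^{CL^2}e^{-rT}\le\delta$. ∎

### 5.1 Proofs related to the hard instances

**Lemma 5.1.** *Let $\sigma\le1/4$, $\varepsilon\le1/C_\sigma$, $y\ge C_\sigma$ and $m\ge100\sigma^{-1}\log y$. With the definitions (5.1), the series $f=1/F-1$ satisfies $0<f_1\le\dots\le f_n$ and $\|f\|_{[n]}^2\ge\varepsilon y^{\sigma/2}$.*

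*Proof.* We have $f_j=e^{-\eta j}c_j$, where
$$c_j=\sum_{l=1}^j\binom{j-1}{l-1}\frac{(2\alpha)^l}{l!}.$$
Let $I$ be a random index with probabilities proportional to these terms, and put $d=c_{j+1}/c_j-1$. Pascal's rule and Jensen's inequality give
$$d=\mathbf E\frac{2\alpha}{I+1}\ge\frac{2\alpha}{\mathbf EI+1}.$$
The inequality $\binom j{l-1}\ge(1+\frac{l-1}j)\binom{j-1}{l-1}$ gives $d\ge(\mathbf EI-1)/j$. Hence $d(jd+2)\ge2\alpha$, and for $j\le n$,
$$d\ge\min\{\alpha/2,\sqrt{\alpha/n}\}\ge2\eta\ge e^\eta-1.$$
The middle step uses $m\ge\max\{400,200\sqrt{\alpha n}\}$. This proves monotonicity.

Next take $l=\lfloor\sqrt{2\alpha n}\rfloor=\lfloor(1+\sigma)(\log y)/4\rfloor$. Since $l^2/(2n)\le\alpha\le1/2$, we have $\binom nl\ge n^l/(2\,l!)$. Stirling's bound gives
$$\sum_{j=1}^nc_j\ge\binom nl\frac{(2\alpha)^l}{l!}\ge\frac{l^{2l}}{2(l!)^2}\ge\frac{y^{(1+\sigma)/2}}{C\log y}.$$
Finally, $n\le y/\varepsilon$ and $2\eta n\le(\sigma/8)\log y$. By Cauchy–Schwarz, for large $y$,
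$$\|f\|_{[n]}^2\ge\frac{e^{-2\eta n}}n\Big(\sum_{j=1}^nc_j\Big)^2\ge\varepsilon y^{\sigma/2}.\qquad∎$$

**Lemma 5.2.** *Let $\alpha>0$, $200\le m\le L/100$ and $w=\alpha L/m^2\le1$. Define $\eta$ and $F$ as in (5.1). Let $G=F(ze^{-i\theta})F(ze^{i\theta})$ with $0\le\theta\le4w$, or let $G=1/F$ and $\theta=0$. There is a strictly stable $a\in\mathcal S_L$, continuous in $\theta$, such that*
$$\frac a{(1-\beta z)^L}=G\,(1+h),\qquad\|h\|_\infty\le2e^{-m/6},\qquad\|h\|_2\le\sqrt\alpha\,e^{-m/6}.$$

*Proof.* Note that $\eta=100mw/L\le w$. The function $G$ is analytic on the Riemann sphere except at $\xi_\pm=e^{\eta\pm i\theta}$. Let $\mathcal C$ be the boundary of the union of the discs of radius $\eta/2$ about these points, and put $B=z\phi^L$.

The principal parts of $G/B$ at the zeros of $B$ sum to $a(z)/(z(z-\beta)^L)$, where $a$ is a real polynomial of degree at most $L$ that is continuous in $\theta$. The remainder is analytic outside $\mathcal C$ and vanishes at infinity. Cauchy's formula therefore gives
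$$\frac{a(z)}{(1-\beta z)^L}-G(z)=\frac{B(z)}{2\pi i}\oint_{\mathcal C}\frac{G(v)}{B(v)(v-z)}\,dv,\qquad|z|\le1.$$
In particular $a(0)=1$.

On $\mathcal C$ we have $1+\eta/2\le|v|\le7/2$ and $|1-\beta v|\le9w$. Also $1-\beta^2\ge w$. Thus
$$|\phi(v)|^2=1+\frac{(1-\beta^2)(|v|^2-1)}{|1-\beta v|^2}\ge1+\frac\eta{81w},$$
and so $|B(v)|\ge e^{L\eta/(200w)}=e^{m/2}$. Moreover $|G|\le e^{28\alpha/\eta}=e^{0.28m}$ on $\mathcal C$.

On the closed unit disc, $|B|\le1$ and $|1/G|\le e^{4\alpha/\eta}=e^{0.04m}$. The arc of $\mathcal C$ about $\xi_\pm$ has length at most $\pi\eta$, and on it $|v-z|\ge|z-\xi_\pm|/2$. It follows that
$$|h(z)|\le e^{-m/6}\sum_\pm\frac\eta{|z-\xi_\pm|}.$$
Each summand is at most $1$ and has mean square at most $\eta/2$ on the circle. As $2\eta\le\alpha$, both bounds follow. Since $\|h\|_\infty<1$, the polynomial $a$ has no zero in the closed disc. ∎

**Lemma 5.3.** *Let $L\ge2$ and $\theta\in\Theta_w$. There is a function $\psi$, continuous in $\theta$, with $\psi(e^{\pm i\theta})=1$, $(1-\beta z)^L(1-\psi)\in\mathcal S_L$, and*
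$$\|\psi\|_2^2\le20w/L,\qquad\|\psi\|_\infty\le5,\qquad\|\psi'\|_\infty\le5L/w.$$

*Proof.* The Laguerre functions
$$e_j=\frac{z\sqrt{1-\beta^2}}{1-\beta z}\,\phi^j,\qquad0\le j<L,$$
form an orthonormal basis of the complex space $V=\{zp/(1-\beta z)^L:\deg p<L\}$. They satisfy $\|e_j\|_\infty\le w^{-1/2}$ and $\|e_j'\|_\infty\le Lw^{-3/2}$.

Let $\psi\in V$ have least norm subject to $\psi(e^{\pm i\theta})=1$. Write $\phi(e^{i\theta})=e^{i\vartheta}$. The Gram matrix of the two constraints has diagonal entries $L|\phi'(e^{i\theta})|$. Its off-diagonal entries have modulus $|\phi'(e^{i\theta})|\,|\sin L\vartheta/\sin\vartheta|$. Its least eigenvalue is therefore at least $(L-2/\sqrt3)/(4w)\ge L/(10w)$. This gives existence, continuity and the first bound. The other two bounds follow by Cauchy–Schwarz.

By uniqueness, $\psi$ has real coefficients. Suppose that $1-\psi$ vanished at some $z_0$ in the open disc. Multiplying it by $(1-\bar z_0z)/(1-z/z_0)$ would preserve all constraints and decrease $\|1-\psi\|_2^2=1+\|\psi\|_2^2$. This contradicts minimality. ∎

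### 5.2 Facts about power series and Gaussian likelihoods

**Proof of Lemma 2.1.** For $1\le j\le n$, the $j$th coefficient of $g(z)f(ze^{-i\theta})$ is $e^{-ij\theta}f_jS_j(e^{i\theta})$, where
$$S_j(z)=\sum_{l<j}g_l\,\frac{f_{j-l}}{f_j}\,z^l.$$
We have $S_j(0)=1$, and monotonicity gives $\|S_j-1\|_2\le\|g\|_{[n]}$. The same holds for the average $S=\sum_{j\le n}f_j^2S_j/\|f\|_{[n]}^2$. By convexity, $|S(e^{i\theta})|^2\le e^{-\Lambda}$ on the set in question. Since $\int\log|S|\ge0$,
$$\int\big(|S|^2-1-\log|S|^2\big)\le\|g\|_{[n]}^2.$$
The integrand is nonnegative, and on that set it is at least $\Lambda-1\ge\Lambda/2$. ∎

**Lemma 5.4.** *Let $a\in\mathcal S_L$, $p\in\mathcal A_L$ and $R=p/a$. Suppose that $D_s(R)\le2r$ with $0<s\le1/2$. Let $\omega$ be a real power series with $\omega(0)=1$ and $\|\omega\|_\infty\le e^\gamma$, where $0\le\gamma\le1$. For $t>0$, put $M=\max_{|z|=e^{-t}}|\omega R|$. Then*
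$$\mathcal R_k(\omega p,a)\le C\big(e^{2kt}M^2r/s+\gamma\big).$$

*Proof.* The function $\log((1-s)|a|^2+s|p|^2)$ is subharmonic, and $\log|a|$ has mean zero on each centered circle of radius at most one. So the mean of $\log(1-s+s|R|^2)$ on $|z|=e^{-t}$ is at most $2r$.

The function
$$v\mapsto\frac9{2s}\log(1-s+s|v|^2)-\log(1+|v-1|^2)$$
vanishes at $v=1$. Its Laplacian is $18(1-s)(1-s+s|v|^2)^{-2}-4(1+|v-1|^2)^{-2}$. This is nonnegative because $1-s+s|v|^2\le\frac32(1+|v-1|^2)$. Composing with $R$ shows that $\log(1+|R-1|^2)$ has mean at most $9r/s$ on $|z|=e^{-t}$.

On that circle, the inequalities $x\le(1+x)\log(1+x)$ and $M\ge1$ give
$$|\omega(R-1)|^2\le CM^2\log(1+|R-1|^2).$$
By Parseval, $\|\omega(R-1)\|_{[k]}^2\le Ce^{2kt}M^2r/s$. Also $\|\omega\|_{[k]}^2\le e^{2\gamma}-1\le C\gamma$. Now apply (2.1) to $\omega R=\omega(R-1)+\omega$. ∎

**Proof of Lemma 2.2.** Put $H=\mathbf T(a/b-1)$. This matrix is strictly lower triangular, with $\|H\|_F^2\le2T\varrho$ and $\|H\|_{\rm op}\le K$. Under $\mathbf P_b$,
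$$\log\frac{d\mathbf P_b}{d\mathbf P_a}=W^{\mathsf T}HW+\tfrac12\|HW\|^2,\qquad W\sim N(0,I_T).$$
The mean is at most $T\varrho$, and the standard deviation is at most $(K+2)\sqrt{T\varrho}$. By Chebyshev's inequality, with probability at least $3/4$ the log-ratio is at most
$$T\varrho+2(K+2)\sqrt{T\varrho}\le(1+\sigma)T\varrho+(K+2)^2/\sigma.$$
Intersect this event with $\mathcal E$ and change measure. ∎

**Lemma 5.5.** *For $a\in\mathcal S_L$, $T\ge2$, $0<s\le1/2$ and $0<r\le1$,*
$$\mathbf P_a\big(D_s(\hat a_{\rm LS}/a)>2r\big)\le s^{-L}T^{CL^2}e^{-rT}.$$

*Proof.* The bound is trivial unless $T>L$. The set of $p\in\mathcal A_L$ with $\|\mathbf T(p/a)W\|\le\|W\|$ is convex, and it contains $a$ and $\hat a_{\rm LS}$. The map $p\mapsto D_s(p/a)$ is continuous and vanishes at $a$. So on the event in question, this set meets
$$\mathcal K=\{p\in\mathcal A_L:\ D_s(p/a)=2r\}.$$

For $p\in\mathcal K$ we have $\exp\int\log|p|\le e/\sqrt s$. Factoring $p$ and using Jensen's formula shows that its coefficients have $\ell_1$ norm at most $2^Le/\sqrt s$. Hence $\mathcal K$ contains an $\ell_1$ net of radius $T^{-L-1}$ with at most $s^{-L}T^{CL^2}$ points.

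Factoring $a$ gives $\|\mathbf T(1/a)\|_{\rm op}\le T^L$. Some point $p$ of the net therefore satisfies
$$\|\mathbf T(p/a)W\|\le(1+1/T)\|W\|.$$
For fixed $p$, the probability of this is at most
$$\mathbf E\exp\Big(\frac s2\|W\|^2-\frac{s\,\|\mathbf T(p/a)W\|^2}{2(1+1/T)^2}\Big)\le e\,(\det H)^{-1/2},$$
where $H=(1-s)\mathbf T(a)^{\mathsf T}\mathbf T(a)+s\mathbf T(p)^{\mathsf T}\mathbf T(p)$. Here we used $\det\mathbf T(a)=1$.

The leading block of $H$ of size $T-L$ is Toeplitz with symbol $(1-s)|a|^2+s|p|^2$. Szegő's inequality [GS58] states that an $N\times N$ Toeplitz determinant with symbol $f\ge0$ is at least $\exp(N\int\log f)$. So this block has determinant at least $e^{2r(T-L)}$. The $L$ eigenvalues of its Schur complement are at least $\lambda_{\min}(H)\ge T^{-2L}/2$. Thus $\det H\ge e^{2rT}T^{-CL^2}$, and a union bound completes the proof. ∎
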